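\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\var}{Var}

\title{Second-Order Asymptotics of Wringing Dependence via a Refined Small-Set Expansion Bound for Finite Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wringing dependence of $n$ independent copies of a pair of random variables is known to increase to a hypercontractivity constant $\delta$. The speed of this convergence is determined for every finite-alphabet pair that is neither independent nor decomposable; in the two excluded cases the sequence is constant. If the hypercontractive inequality has a non-constant extremizer, the gap is $\delta\log n/(d^\star n)+O(1/n)$, where $d^\star$ is a single-letter divergence. Otherwise, the gap is asymptotic to a single-letter constant times $(\log n/n)^{1-1/m}$, for a rational $m\ge2$. The converse rests on a refinement of the Ahlswede--G\'acs bound on the probability of a rectangle. For any finite source and any hypercontractive exponents $p,q>1$ with $1/p+1/q>1$, sets of probabilities $a$ and $b$ have joint probability at most $Ca^{1/p}b^{1/q}(\log\frac{e}{ab})^{-\gamma}$, where $\gamma=1-\frac1{2p}-\frac1{2q}$ and $C$ does not depend on the blocklength. The power $\gamma$ is optimal whenever the exponents are tight.
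\end{abstract}

\section{Introduction}

Wringing is the step in the strong converse for the multiple-access channel that restores near-independence between two codewords by restricting them to a product set \cite{Dueck,Ahlswede}. Kosut \cite{Kosut} made this step more efficient by introducing the \emph{wringing dependence} $\Delta(X;Y)$. Roughly, this is the least $\theta$ for which every rectangle satisfies $P_{XY}(A\times B)^{1+\theta}\le Q_X(A)Q_Y(B)$, for suitable $Q_X,Q_Y$. Sharper converses for the channel have appeared since \cite{Tan,DMMAC}. Our subject is the dependence measure itself.

Unlike maximal correlation, wringing dependence can grow when the source is repeated. It was shown in \cite[Prop.~4]{Kosut} that for i.i.d.\ pairs, $\Delta(X^n;Y^n)$ increases to a constant $\delta=\Delta_{\rm hyp}(X;Y)$ defined by hypercontractivity. For bivariate Gaussians one copy already attains the limit, whereas for a doubly symmetric binary source (DSBS) it does not. How many copies are needed to come close? To our knowledge this question has not been raised.

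We answer it for all finite alphabets. Independent and decomposable sources have $\Delta(X^n;Y^n)=0$ and $1$, respectively, for every $n$. Every other finite source obeys one of two laws:
\begin{align}
\Delta(X^n;Y^n)&=\delta-\frac{\delta}{d^\star}\,\frac{\log n}{n}+O\Big(\frac1n\Big),\label{law1}\\
\Delta(X^n;Y^n)&=\delta-(1+o(1))\,(m\kappa)^{1/m}\Big(\frac{\delta\log n}{n}\Big)^{1-1/m}.\label{law2}
\end{align}
Here $d^\star$, $\kappa$ and $m\ge2$ are single-letter quantities. The first law holds exactly when the hypercontractive inequality has a non-constant extremizer, and in particular whenever $\delta$ exceeds the maximal correlation. The DSBS obeys the second law with $m=2$.

The difficult half is the converse. Hypercontractivity concerns all functions, while wringing dependence concerns only indicators, so we must measure how far an indicator falls short of being extremal. Ahlswede and G\'acs \cite{AG} used hypercontractivity to bound the joint probability of two sets with probabilities $a,b$ by $a^{1/p}b^{1/q}$. For exponentially small sets, the best exponent was studied in \cite{OPS} and found for all finite sources by Yu, Anantharam and Chen \cite{YAC}. For the DSBS with $A=B$, Kirshner and Samorodnitsky \cite{KS} showed that Hamming balls are optimal up to a polynomial in $n$. These results leave the polynomial factor undetermined, and that factor is the origin of the logarithms in \eqref{law1} and \eqref{law2}. For Gaussians it follows from Borell's theorem \cite{Borell}. However, the invariance principle \cite{MOO} transfers Borell's theorem only to sets with low influences, and with an additive error. Moreover, when $\delta$ exceeds the maximal correlation, the comparison Gaussian source does not even have the right exponent.

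We prove that the missing factor is nevertheless the same for every finite source. If $p,q>1$ are hypercontractive exponents with $1/p+1/q>1$, then
\be\label{intro_sse}
P_{XY}^n(A\times B)\le C\,a^{1/p}b^{1/q}\Big(\log\frac e{ab}\Big)^{-\left(1-\frac1{2p}-\frac1{2q}\right)},
\ee
with $C$ depending only on $P_{XY},p,q$. The source need not be symmetric or have full support, and its extremizers need not be unique. This is a two-terminal analogue of Talagrand's missing factor in Hoeffding's inequality \cite{Talagrand}.

Wringing also drives the proof. We show that a nearly extremal rectangle, once wrung, carries nearly a product distribution. This product distribution gives a direction in which each side of the rectangle can be shifted. Averaging over shifts turns the two indicators into functions that would violate hypercontractivity if \eqref{intro_sse} failed. To control the effect of the shifts we borrow the dependency-breaking variables of parallel repetition \cite{Raz,Holenstein}.

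Sec.~\ref{sec:prelim} sets up the problem, and Sec.~\ref{sec:wrung} studies wrung rectangles. We prove \eqref{intro_sse} in Sec.~\ref{sec:fbl} and the two laws in Sec.~\ref{sec:asym}. Sec.~\ref{sec:ex} evaluates them for binary sources, and Sec.~\ref{sec:concl} lists open questions. Three auxiliary lemmas are proved in appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $|z|^+=\max\{z,0\}$, and $p'=p/(p-1)$. The source is a distribution $P=P_{XY}$ on a finite set $\X\times\Y$, with positive marginals and support $\calS$. It is \emph{indecomposable} if the bipartite graph with edge set $\calS$ is connected. For a distribution $R$ on $\X^n\times\Y^n$, the marginals of $X^n$ and $Y^n$ are written $R_X$ and $R_Y$. The symbol $\|\cdot\|$ is the $\ell_1$ norm of a vector indexed by $\X$, $\Y$ or $\X\times\Y$. The $L^p$ norm under $\mu$ is $\|\cdot\|_{p,\mu}$, and $\mu$ is omitted when it is a marginal of $P$ or $P^n$. The positive constants $c,C$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $P,p,q$.

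We use Pinsker's inequality and the following standard facts about distributions $M,N$ and events $\mathcal F$:
\begin{gather}
\E_M[\phi]\le D(M\|N)+\log\E_N[e^\phi],\label{dv}\\
M(\mathcal F)\log\frac1{N(\mathcal F)}\le D(M\|N)+\log2,\qquad
\E_M\Big|\log\frac MN\Big|\le D(M\|N)+2.\label{event}
\end{gather}
Also, $D(M\|N)\le\|M-N\|^2/N_{\min}$ when $M\ll N$, where $N_{\min}$ is the least positive value of $N$.

\subsection{Problem Setup}

The wringing dependence is
\be\label{def}
\Delta(X;Y)=\inf_{Q_X,Q_Y}\sup_{A,B}\ \inf\{\theta\ge0:P(A\times B)^{1+\theta}\le Q_X(A)Q_Y(B)\}.
\ee
Let $\Delta_n=\Delta(X^n;Y^n)$ under $P^n$. By \cite[Thm.~2]{Kosut}, $\Delta_n$ lies in $[0,1]$, equals $0$ exactly for independent sources, equals $1$ for decomposable ones, and satisfies
\be\label{kosut}
P^n(A\times B)\le(1+2\Delta_n)\big(P_X^n(A)P_Y^n(B)\big)^{1/(1+\Delta_n)}.
\ee
A pair $(p,q)$ is \emph{hypercontractive} if $\E[f(X)g(Y)]\le\|f\|_p\|g\|_q$ for all $f,g\ge0$. The constant $\delta=\Delta_{\rm hyp}(X;Y)$ is the least $\delta\ge0$ for which $(1+\delta,1+\delta)$ is hypercontractive, and $\Delta_n\uparrow\delta$ \cite[Prop.~4]{Kosut}. The maximal correlation $\rho_m$ satisfies $\rho_m\le\delta$ \cite{KA}, and it is the same for $P^n$ as for $P$ \cite{Wits}.

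From here through Sec.~\ref{sec:fbl}, fix a hypercontractive pair with $p,q>1$ and $1/p+1/q>1$. This forces $P$ to be indecomposable, as one sees by testing the indicators of a component. Let
\[
\gamma=\frac1{2p'}+\frac1{2q'}=1-\frac1{2p}-\frac1{2q}.
\]
For a distribution $r$ on $\calS$, and for $0\le d\le d_{\max}=\log(1/P_{\min})$, define
\be
\Phi(r)=D(r\|P)-\tfrac1pD(r_X\|P_X)-\tfrac1qD(r_Y\|P_Y),\qquad
\psi(d)=\min_{r:\,D(r\|P)=d}\Phi(r).
\ee
Let $\Phi_n$ be the same functional for $P^n$, and let $\psi^{**}$ be the lower convex envelope of $\psi$. We call $(p,q)$ \emph{tight} if $\inf_{r\ne P}\Phi(r)/D(r\|P)=0$.

A \emph{density} on $\X$ is a function $u\ge0$ with $\E[u(X)]=1$, and likewise on $\Y$. For densities $u,v$, put
\[
Z(u,v)=\E[u(X)^{1/p}v(Y)^{1/q}]\le1,\qquad
\nu[u,v](x,y)=\frac{P(x,y)u(x)^{1/p}v(y)^{1/q}}{Z(u,v)},
\]
the latter when $Z(u,v)>0$. With $u=r_X/P_X$ and $v=r_Y/P_Y$,
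\be\label{PhiZ}
\Phi(r)=D(r\|\nu[u,v])-\log Z(u,v)\ge0.
\ee
Hence $\psi^{**}$ is non-negative and non-decreasing. Conversely, if $f,g\ge0$ and $\tilde R=fgP^n/\E[fg]$, then \eqref{dv} applied to $\log f^p$ and $\log g^q$ gives
\be\label{dual}
\E[f(X^n)g(Y^n)]\le e^{-\Phi_n(\tilde R)}\|f\|_p\|g\|_q.
\ee
These two relations are the known equivalence between hypercontractivity and $\Phi\ge0$ \cite{CCE,Nair}. Thus tightness says that $p$ and $q$ cannot be scaled down by a common factor.

Given $R\ll P^n$, define the random quantities
\be\label{cond}
r_k=R_{X_kY_k|X^{k-1}Y^{k-1}},\qquad u_k=R_{X_k|X^{k-1}}/P_X,\qquad v_k=R_{Y_k|Y^{k-1}}/P_Y.
\ee
The chain rule gives
\be\label{chain}
\Phi_n(R)=\sum_{k=1}^n\E_R\big[D(r_k\|\nu[u_k,v_k])-\log Z(u_k,v_k)\big].
\ee
The chain rule and convexity of divergence also give the usual single-letterization (cf.\ \cite{YAC}):
\be\label{strong}
\Phi_n(R)\ge\sum_{k=1}^n\E_R[\Phi(r_k)]\ge n\psi^{**}\big(D(R\|P^n)/n\big).
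\ee

The next lemma is proved in Appendix~\ref{app:single}. Its last part uses only that $P$ is indecomposable.

\begin{lemma}\label{lem:single}
\begin{enumerate}
\item There are maps $u\mapsto u^\sharp$ and $v\mapsto v^\sharp$, taking densities on one alphabet to densities on the other, such that $\|v-u^\sharp\|^2+\|u-v^\sharp\|^2\le C(1-Z(u,v))$.
\item There is $c_0\in(0,1/2]$ such that $Z(u,v)=1$ implies $u,v\ge2c_0$ everywhere.
\item If $r,\nu$ are distributions on $\X\times\Y$ with $\nu\ge c_1>0$ on $\calS$, then, with $C$ depending also on $c_1$,
\[
\|r-\nu\|^2\le C\big[D(r\|r_X\nu_{Y|X})+D(r\|r_Y\nu_{X|Y})\big].
\]
\end{enumerate}
\end{lemma}

\section{Wrung Rectangles}\label{sec:wrung}

\subsection{Motivation and Definition}

By a \emph{rectangle} we mean a set $A\times B\subset\X^n\times\Y^n$ of positive probability. We associate with it the numbers
\[
s=\log\frac1{P_X^n(A)},\quad t=\log\frac1{P_Y^n(B)},\quad T=\log\frac1{P^n(A\times B)},\quad \Theta=T-\frac sp-\frac tq.
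\]
We call $\Theta$ the \emph{deficit}. Note that $s,t\le T\le nd_{\max}$. Let $R=P^n(\cdot|A\times B)$, $Q_X=P_X^n(\cdot|A)$ and $Q_Y=P_Y^n(\cdot|B)$. Then $D(R\|P^n)=T$, and
\be\label{deficit}
\Theta=\Phi_n(R)+\tfrac1pD(R_X\|Q_X)+\tfrac1qD(R_Y\|Q_Y)\ge n\psi^{**}(T/n)\ge0.
\ee

If $\Theta$ is small, then \eqref{chain} and Lemma~\ref{lem:single} show that $v_k$, a function of $Y^n$, is close to $u_k^\sharp$, a function of $X^n$. We would like to conclude that $v_k$ is nearly constant. This can fail, because conditioning on a rectangle can create common randomness. Following the idea of \cite[Lemma~3]{Kosut}, we remove it by passing to an extremal subrectangle.

\begin{definition}
A rectangle is \emph{wrung} if no rectangle contained in it has a smaller deficit.
\end{definition}

Minimizing the deficit over the subrectangles of any rectangle produces a wrung one. This does not increase $\Theta$ and does not decrease $T$.

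\subsection{Properties}

The first property is a Cheeger-type inequality, proved by the usual level-set argument (cf.\ \cite{LS}).

\begin{lemma}\label{lem:cheeger}
For a wrung rectangle and any real functions $f(X^n)$ and $g(Y^n)$,
\[
\var_R(f)+\var_R(g)\le C\,\E_R[(f-g)^2].
\]
\end{lemma}
\begin{IEEEproof}
For $A'\subset A$ and $B'\subset B$, the definition gives $R(A'\times B')\le Q_X(A')^{1/p}Q_Y(B')^{1/q}$. Let $z_1=R(A'\times B')$ and $z_2=R((A\setminus A')\times(B\setminus B'))$, and let $\theta=(1/p+1/q)^{-1}<1$. H\"older's inequality yields $z_1^\theta+z_2^\theta\le1$. So the probability that the indicators of $A'$ and $B'$ disagree satisfies
\[
1-z_1-z_2\ge(z_1^\theta-z_1)+(z_2^\theta-z_2)\ge(2^{1-\theta}-1)\min\{z_1,z_2\}.
\]
It follows that
\[
\min\{R_Y(B'),1-R_Y(B')\}\le\min\{z_1,z_2\}+(1-z_1-z_2)\le C(1-z_1-z_2).
\]
Subtract a common constant from $f$ and $g$ so that $g$ has median $0$, and apply the last bound to the sets $\{f>z\}$ and $\{g>z\}$. Then
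\[
\E_R[g^2]\le C\int2|z|\,R\big(1(f>z)\ne1(g>z)\big)\,dz\le C\,\E_R\big[|f-g|\,(|f-g|+2|g|)\big].
\]
By Cauchy--Schwarz, $\E_R[g^2]\le C\E_R[(f-g)^2]$. The bound for $f$ is symmetric.
\end{IEEEproof}

The second property is that $R$ is close to a product distribution, with an error that does not depend on $n$. A result in the same spirit for the Gaussian log-Sobolev inequality appears in \cite{ELS}.

\begin{theorem}\label{thm:product}
For a wrung rectangle, there are non-random densities $\bar u_k,\bar v_k\ge c_0$, for $k=1,\ldots,n$, with the following properties. Let
\[
\mu_k=\bar u_kP_X,\quad\mu_k'=\bar v_kP_Y,\quad\nu_k=\nu[\bar u_k,\bar v_k],\quad
\Lambda=\sum_k\log\bar u_k(x_k),\quad\Lambda'=\sum_k\log\bar v_k(y_k),
\]
and let $\mu,\mu',\nu$ be the corresponding product distributions. Then
\begin{gather}
D(R\|\nu)+D(R_X\|\mu)+\sum_k\|\nu_{k,X}-\mu_k\|^2\le C\Theta,\label{prod1}\\
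\E_R[\Lambda]=\E_\mu[\Lambda],\qquad\E_R|\Lambda-s|\le C(1+\Theta).\label{prod2}
\end{gather}
The same statements hold with $Y,\mu',\Lambda',t$ in place of $X,\mu,\Lambda,s$.
\end{theorem}
\begin{IEEEproof}
Use the notation \eqref{cond}, with expectations under $R$, and let
\[
\epsilon_k=\E\big[D(r_k\|\nu[u_k,v_k])+1-Z(u_k,v_k)+\|u_k-\E u_k\|^2+\|v_k-\E v_k\|^2\big].
\]
Apply Lemma~\ref{lem:cheeger} to each component of $(u_k^\sharp,v_k)$ and of $(u_k,v_k^\sharp)$. By Lemma~\ref{lem:single}, the last two terms of $\epsilon_k$ are then at most $C\E[1-Z(u_k,v_k)]$. Since $1-Z\le-\log Z$, \eqref{chain} and \eqref{deficit} give $\sum_k\epsilon_k\le C\Theta$.

Call $k$ \emph{good} if $\E u_k,\E v_k\ge c_0$ everywhere. For good $k$ let $(\bar u_k,\bar v_k)=(\E u_k,\E v_k)$, so that $\mu_k=R_{X_k}$. For all other $k$ let $\bar u_k=\bar v_k=1$. We claim that
\be\label{local}
\E\|r_k-\nu_k\|^2+\E\|u_k-\bar u_k\|^2+\|\nu_{k,X}-\mu_k\|^2\le C\epsilon_k.
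\ee

Suppose that $k$ is good. We have $|\alpha^{1/p}-\beta^{1/p}|\le\beta^{1/p-1}|\alpha-\beta|$ and $Z(\bar u_k,\bar v_k)\ge c$. Therefore
\[
\|\nu[u_k,v_k]-\nu_k\|\le C(\|u_k-\bar u_k\|+\|v_k-\bar v_k\|).
\]
With Pinsker's inequality, this bounds the first term of \eqref{local}. The second term is part of $\epsilon_k$. The third is at most the first, because $\mu_k=\E r_{k,X}$.

Suppose that $k$ is not good, say $\E u_k(x)<c_0$. If $u_k(x)\ge3c_0/2$, then $\|u_k-\E u_k\|\ge c_0/2$. If $u_k(x)\le3c_0/2$, then $1-Z(u_k,v_k)\ge c$, by Lemma~\ref{lem:single} and compactness. Hence $\epsilon_k\ge c$, and \eqref{local} holds because its left side is bounded.

Now $\nu_k\ge c$ on $\calS$ and $\mu_k\ge c$ on $\X$. Thus \eqref{local} bounds $\E D(r_k\|\nu_k)$ and $\E D(u_kP_X\|\mu_k)$ by $C\epsilon_k$. Summing over $k$ proves \eqref{prod1}. For each $k$, either $\mu_k=R_{X_k}$ or $\log\bar u_k=0$, so $\Lambda$ has the same mean under $R$ and $\mu$. Finally, $R$-almost surely,
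\[
\Lambda-s=\log\frac{R_X}{Q_X}-\log\frac{R_X}{\mu}.
\]
The rest of \eqref{prod2} follows from \eqref{event}, \eqref{deficit} and \eqref{prod1}.
\end{IEEEproof}

\subsection{Perturbing the Source}

We will also need to know that a product function is insensitive to small changes of the source that nearly preserve its marginals. In the next lemma, the joint distribution may change by $\epsilon$ in \emph{every} coordinate. Only the changes of the marginals are summed. The proof is in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:perturb}
Let $\pi=\prod_k\pi_k$ and $\tilde\pi=\prod_k\tilde\pi_k$ be product distributions on $(\X\times\Y)^n$. Assume that each $\pi_k$ is supported on $\calS$, and that $\pi_k,\tilde\pi_k\ge c_1>0$ on $\calS$. Let $\eta_k=\|\tilde\pi_{k,X}-\pi_{k,X}\|+\|\tilde\pi_{k,Y}-\pi_{k,Y}\|$, and assume that
\[
\max_k\|\tilde\pi_k-\pi_k\|\le\epsilon,\qquad\sum_k\eta_k^2\le\epsilon^2.
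\]
Then for any $F:\X^n\to[0,1]$ and $G:\Y^n\to[0,1]$ with $\E_\pi[FG]>0$,
\[
1-\log\E_{\tilde\pi}[FG]\le e^{C\epsilon}\big(1-\log\E_\pi[FG]\big),
\]
where $C$ depends only on $\calS$ and $c_1$.
\end{lemma}

\section{Finite Blocklength Bounds}\label{sec:fbl}

\begin{theorem}\label{thm:sse}
Let $P$ be a finite source, and let $(p,q)$ be hypercontractive with $p,q>1$ and $1/p+1/q>1$. For all $n$ and all non-empty $A\subset\X^n$ and $B\subset\Y^n$, with $a=P_X^n(A)$ and $b=P_Y^n(B)$,
\be\label{sse}
P^n(A\times B)\le C\,a^{1/p}b^{1/q}\Big(\log\frac e{ab}\Big)^{-\gamma}.
\ee
If $(p,q)$ is tight, then the reverse inequality, with $c$ in place of $C$, holds along a sequence of rectangles with $ab\to0$.
\end{theorem}

The theorem follows from two more precise bounds, which we need again in Sec.~\ref{sec:asym}. The first says that, for small deficits, the logarithmic loss essentially adds to the loss in \eqref{deficit}.

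\begin{proposition}\label{prop:converse}
There is $C$ such that every rectangle with $T\ge C$ and $\Theta\le T^{1/8}$ satisfies
\be\label{converse}
\Theta\ge\gamma\log T+n\psi^{**}\Big(\frac{T-T^{2/3}}n\Big)-C.
\ee
\end{proposition}

\begin{proposition}\label{prop:ach}
Let $r$ be a distribution on $\calS$ with $r_X/P_X,\ r_Y/P_Y\ge c_0$, and let $d=D(r\|P)$. For every $n$ there is a rectangle with
\[
\Theta\le n\Phi(r)+\gamma\log(1+nd)+C,\qquad T\ge nd-C\sqrt{(1+nd)(1+n\Phi(r))}.
\]
\end{proposition}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:sse}]
Every rectangle satisfies
\be\label{logT}
\Theta\ge\gamma\log(1+T)-C.
\ee
Indeed, this is trivial if $T$ is bounded or $\Theta>T^{1/8}$, and otherwise it follows from Prop.~\ref{prop:converse}. Since $s+t\le2T$, we obtain \eqref{sse}.

Now suppose that $(p,q)$ is tight. If $\Phi(r)=0$ for some $r\ne P$, then Prop.~\ref{prop:ach} applies to $r$, by \eqref{PhiZ} and Lemma~\ref{lem:single}, and we let $n\to\infty$. Otherwise, compactness gives a sequence $r\to P$ with $\Phi(r)/d\to0$, and we take $n=\lceil1/\Phi(r)\rceil$. In both cases we obtain rectangles with $T\to\infty$ and $\Theta\le\gamma\log T+C$. Since $s+t\ge T-\Theta$, this is the reverse inequality.
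\end{IEEEproof}

\subsection{Proof of Prop.~\ref{prop:converse}}

Throughout, $T$ exceeds a sufficiently large constant. The right side of \eqref{converse} is non-decreasing in $T$, so we may assume that the rectangle is wrung. Take the objects of Thm.~\ref{thm:product}. We describe the construction for $X$; its counterparts for $Y$ carry a prime.

\emph{Step 1: Scales.} Since $t\le T$, we have $s/p\ge T/q'-\Theta$. Thus $s\asymp T$, and likewise $t\asymp T$. Let
\[
\lambda_k=\log\bar u_k,\qquad\tilde\lambda_k=\lambda_k-\E_{\mu_k}[\lambda_k],\qquad\omega_k=\|\lambda_k\|+\|\lambda_k'\|.
\]
The density $\bar u_k$ has mean $1$ and lies between two positive constants, so $\var_{\mu_k}(\lambda_k)\asymp\|\lambda_k\|^2\asymp D(\mu_k\|P_X)$. By \eqref{prod2}, $\sum_kD(\mu_k\|P_X)=\E_\mu[\Lambda]=s+O(T^{1/8})$. Hence
\be\label{scales}
V:=\var_\mu(\Lambda)\asymp T,\qquad\sum_k\omega_k^2=O(T),\qquad\omega_k=O(1).
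\ee

\emph{Step 2: Shifts.} Let $\mathsf J_k^\pm$ be the generator of the continuous-time Markov chain on $\X$ that jumps from $x$ to $\hat x$ at rate $\mu_k(\hat x)\,|{\pm}(\lambda_k(\hat x)-\lambda_k(x))|^+$. Subtracting the flow out of each letter from the flow into it gives $\mu_k\mathsf J_k^\pm=\pm\mu_k\tilde\lambda_k$. Let $H=T^{-1/2}$. For $|h|\le H$, let $K_{k,h}=\exp(|h|\mathsf J_k^{\pm})$, using the sign of $h$, and let $K_h=\bigotimes_kK_{k,h}$. For any distribution $\phi$ on $\X$,
\be\label{shift}
\phi K_{k,h}=\phi+h\mu_k\tilde\lambda_k+O\big(H\|\phi-\mu_k\|+H^2\omega_k^2\big).
\ee
Along the two product chains $\Lambda$ moves only upward or only downward, with mean speed
\[
\sigma^\pm(x^n)=\sum_k\sum_{\hat x}\mu_k(\hat x)\big(|{\pm}(\lambda_k(\hat x)-\lambda_k(x_k))|^+\big)^2.
\]
Note that $\E_\mu[\sigma^\pm]=V$. Define
\[
A_0=\{x^n\in A:\ |\Lambda-s|\le T^{1/4},\ \sigma^+\ge V/2,\ \sigma^-\ge V/2\},
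\]
and define $B_0$ in the same way. By Hoeffding's inequality and \eqref{scales}, $\mu(\sigma^\pm<V/2)\le e^{-cT}$. So these events have $R$-probability $O(T^{-7/8})$, by \eqref{event} and \eqref{prod1}. By \eqref{prod2} and Markov's inequality, the condition on $\Lambda$ fails with $R$-probability $O(T^{-1/8})$. Therefore $R(A_0\times B_0)\ge1/2$. Moreover, \eqref{shift} with $\phi=\mu_k$ gives
\be\label{dom}
\frac{\mu K_h}{\mu}\le\exp\Big\{h(\Lambda-\E_\mu\Lambda)+CH^2\sum_k\omega_k^2\Big\}\le C\qquad\text{on }A_0.
\ee

Define the $[0,1]$-valued functions
\[
F=1_{A_0}\,e^{-(\Lambda-s+T^{1/4})/p},\qquad G=1_{B_0}\,e^{-(\Lambda'-t+T^{1/4})/q},
\]
and their averages
\[
\hat F=\frac1{2H}\int_{-H}^HK_hF\,dh,\qquad\hat G=\frac1{2H}\int_{-H}^HK'_hG\,dh.
\]
Let $\bar Z=\prod_kZ(\bar u_k,\bar v_k)$, so that $\bar Z\nu=e^{\Lambda/p+\Lambda'/q}P^n$. Since $\mu=e^\Lambda P_X^n$, we have $\E_\mu[F^p]\le e^{-T^{1/4}}$, and similarly for $G$. Together with $P^n(A_0\times B_0)\ge e^{-T}/2$, this gives
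\be\label{start}
\bar Z\,\E_\nu[FG]\ge\tfrac12e^{-\Theta}\|F\|_{p,\mu}\|G\|_{q,\mu'}.
\ee
By \eqref{event} and \eqref{prod1}, $-\log\nu(A_0\times B_0)=O(T^{1/8})$. Since $FG\ge e^{-4T^{1/4}}$ on $A_0\times B_0$,
\be\label{notsmall}
\E_\nu[FG]\ge e^{-5T^{1/4}}.
\ee

\emph{Step 3: Averaging reduces the norms.} We show that
\be\label{norms}
\|\hat F\|_{p,\mu}\le CT^{-1/(2p')}\|F\|_{p,\mu},\qquad\|\hat G\|_{q,\mu'}\le CT^{-1/(2q')}\|G\|_{q,\mu'}.
\ee
Fix $x^n$. Let $\xi$ be drawn from $K_h(x^n,\cdot)$ with $h$ uniform on $[-H,H]$, so that $\hat F(x^n)=\E[F(\xi)]$. Let $I$ be an interval of length $1$, and let $w=O(1)$ bound the jumps of $\Lambda$. Let $\chi(z)$ be the length of $(-\infty,z]\cap(I+[-w,w])$. Along the upward chain, the drift of $\chi(\Lambda)$ is always non-negative, and it equals $\sigma^+$ when $\Lambda\in I$. Since $0\le\chi\le1+2w$, Dynkin's formula shows that this chain spends expected time at most $2(1+2w)/V$ in $A_0\cap\{\Lambda\in I\}$. The same holds for the downward chain, using $-\chi$. Consequently,
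\[
\mathbb P\big(\xi\in A_0,\ \Lambda(\xi)\in I\big)\le\frac C{HV}\le CT^{-1/2}.
\]
So for every $z>0$, the probability that $ze^{-1/p}<F(\xi)\le z$ is at most $CT^{-1/2}$. Summing a geometric series over the values below $z$ gives
\[
\E[F(\xi)]\le CT^{-1/2}z+z^{1-p}\,\E[F(\xi)^p].
\]
Optimizing over $z$ yields $\hat F(x^n)^p\le CT^{-(p-1)/2}\,\E[F(\xi)^p]$. Now average over $x^n\sim\mu$. Since $F$ vanishes off $A_0$, \eqref{dom} gives the first bound in \eqref{norms}. The second is proved in the same way.

\emph{Step 4: Averaging preserves the correlation.} We show that
\be\label{corr}
\E_\nu[\hat F\hat G]\ge c\,\E_\nu[FG].
\ee
For $\mathbf h=(h,h')\in[-H,H]^2$, let $\nu^{\mathbf h}=\nu(K_h\otimes K'_{h'})$, which is a product distribution. The left side of \eqref{corr} is the average of $\E_{\nu^{\mathbf h}}[FG]$ over $\mathbf h$.

Since $\calS$ is connected, any two signed measures on $\X$ and $\Y$ of equal total mass are the marginals of a signed measure on $\calS$. Fix a linear map that performs this lift. Let $\zeta_k$ be the lift of $(h\mu_k\tilde\lambda_k,\,h'\mu_k'\tilde\lambda_k')$. It is linear in $\mathbf h$, has mass zero, and has norm $O(H\omega_k)$. Define product distributions $\hat\nu^{\mathbf h}$ and $\check\nu^{\mathbf h}$ by
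\[
\hat\nu_k^{\mathbf h}=\nu_k+\zeta_k,\qquad\check\nu_k^{\mathbf h}=\frac1{z_k}\sqrt{\nu_k^2-\zeta_k^2},
\]
where $z_k$ is the normalizing constant. Then $z_k=1-O(H^2\omega_k^2)$ and $\check\nu_k^{\mathbf h}=\nu_k+O(H^2\omega_k^2)$. By the AM--GM inequality and \eqref{scales}, pointwise,
\be\label{amgm}
\tfrac12\big(\hat\nu^{\mathbf h}+\hat\nu^{-\mathbf h}\big)\ge\Big(\prod_kz_k\Big)\check\nu^{\mathbf h}\ge c\,\check\nu^{\mathbf h}.
\ee

We apply Lemma~\ref{lem:perturb} to $(\pi,\tilde\pi)=(\hat\nu^{\mathbf h},\nu^{\mathbf h})$ and to $(\pi,\tilde\pi)=(\nu,\check\nu^{\mathbf h})$. In both cases $\pi_k$ is supported on $\calS$, and $\pi_k,\tilde\pi_k$ are within $O(H)$ of $\nu_k$. By \eqref{shift}, \eqref{prod1} and \eqref{scales}, in both cases
\[
\sum_k\eta_k^2\le C(H^2\Theta+H^4T)=O(T^{-7/8}).
\]
So we may take $\epsilon=CT^{-7/16}$. It follows that in both cases
\be\label{twice}
\E_{\tilde\pi}[FG]\ge\tfrac12\E_\pi[FG]-e^{-T^{1/3}}.
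\ee
Indeed, \eqref{twice} is trivial if $\E_\pi[FG]\le e^{-T^{1/3}}$. Otherwise it follows from the lemma, since $\epsilon T^{1/3}\to0$.

Now use \eqref{twice} for the first pair, then \eqref{amgm}, and then \eqref{twice} for the second pair. The result is
\[
\tfrac12\big(\E_{\nu^{\mathbf h}}[FG]+\E_{\nu^{-\mathbf h}}[FG]\big)\ge c\,\E_\nu[FG]-Ce^{-T^{1/3}}.
\]
The last term is negligible by \eqref{notsmall}. Averaging over $\mathbf h$ proves \eqref{corr}.

\emph{Step 5: Hypercontractivity.} Let $f=\hat Fe^{\Lambda/p}$ and $g=\hat Ge^{\Lambda'/q}$. Then $\|f\|_p=\|\hat F\|_{p,\mu}$, $\|g\|_q=\|\hat G\|_{q,\mu'}$, and $\E_{P^n}[fg]=\bar Z\,\E_\nu[\hat F\hat G]$. By \eqref{start}, \eqref{norms} and \eqref{corr},
\[
\E_{P^n}[fg]\ge c\,e^{-\Theta}\,T^\gamma\,\|f\|_p\|g\|_q.
\]
Comparing with \eqref{dual}, we find
\be\label{almost}
\Theta\ge\gamma\log T+\Phi_n(\tilde R)-C,\qquad\text{where }\tilde R=\frac{\hat F\hat G\,\nu}{\E_\nu[\hat F\hat G]}.
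\ee

It remains to bound $D(\tilde R\|P^n)$ from below. Since $\hat F,\hat G\le1$, \eqref{notsmall} and \eqref{corr} give $D(\tilde R\|\nu)=O(T^{1/4})$. Under $\nu$, the function $\ell=\log(\nu/P^n)$ is a sum of independent terms with ranges $O(\omega_k)$. Hoeffding's lemma and \eqref{dv} therefore give $|\E_M[\ell]-\E_\nu[\ell]|\le C\sqrt{T\,D(M\|\nu)}$ for every $M\ll\nu$. Taking $M=\tilde R$ and $M=R$,
\[
D(\tilde R\|P^n)\ge\E_{\tilde R}[\ell]\ge\E_R[\ell]-O(T^{5/8})=T-D(R\|\nu)-O(T^{5/8})\ge T-T^{2/3}.
\]
Combining this with \eqref{strong} and \eqref{almost} proves \eqref{converse}.

\subsection{Proof of Prop.~\ref{prop:ach}}

Let $u=r_X/P_X$, $v=r_Y/P_Y$, $\nu=\nu[u,v]$, $Z=Z(u,v)$ and $N=\sqrt{1+nd}$. By Pinsker's inequality, $\|\log u\|+\|\log v\|=O(\sqrt d)$. For integers $j$, let
\[
A_j=\Big\{x^n:\ j\le\sum_k\log u(x_k)<j+1\Big\},
\]
and define $B_l$ from $v$ in the same way. Keep only the indices $j,l$ within $CN$ of the means of these two sums under $\nu^n$. Over these indices, Chebyshev's and H\"older's inequalities give
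\[
\sum_{j,l}\nu^n(A_j\times B_l)\ge\frac12,\qquad\sum_{j,l}r_X^n(A_j)^{1/p}r_Y^n(B_l)^{1/q}\le CN^{2\gamma}.
\]
So one of these cells has positive probability and satisfies
\[
\nu^n(A_j\times B_l)\ge cN^{-2\gamma}\,r_X^n(A_j)^{1/p}r_Y^n(B_l)^{1/q}.
\]
Changing measure,
\[
P^n(A_j\times B_l)\asymp Z^ne^{-j/p-l/q}\nu^n(A_j\times B_l),\qquad P_X^n(A_j)\asymp e^{-j}r_X^n(A_j),\qquad P_Y^n(B_l)\asymp e^{-l}r_Y^n(B_l).
\]
Hence $\Theta\le-n\log Z+2\gamma\log N+C$. This is the first claim, since $-\log Z\le\Phi(r)$ by \eqref{PhiZ}.

The same change of measure gives $T\ge j/p+l/q-n\log Z-C\ge n\,\E_\nu[\log(\nu/P)]-CN$. By \eqref{PhiZ}, $D(r\|\nu)\le\Phi(r)\le d$. Since $\log(\nu/P)$ has range $O(\sqrt d)$, Pinsker's inequality yields
\[
\E_\nu\Big[\log\frac\nu P\Big]\ge\E_r\Big[\log\frac\nu P\Big]-C\sqrt{d\,\Phi(r)}=d-D(r\|\nu)-C\sqrt{d\,\Phi(r)}\ge d-C\sqrt{d\,\Phi(r)}.
\]
This proves the second claim.

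\section{Asymptotic Results}\label{sec:asym}

Let $P$ be indecomposable and not a product. Then $\delta\ge\rho_m>0$. The last part of Lemma~\ref{lem:single}, with $\nu=P$, gives
\[
D(r\|P)\le C\big[2D(r\|P)-D(r_X\|P_X)-D(r_Y\|P_Y)\big],
\]
so $\delta<1$. The preceding sections therefore apply with
\[
p=q=1+\delta,\qquad p\gamma=\delta,
\]
and this pair is tight because $\delta$ is minimal. Define
\be
d^\star=\max\big\{D(r\|P):\ D(r_X\|P_X)+D(r_Y\|P_Y)=(1+\delta)D(r\|P)\big\}.
\ee
By \eqref{PhiZ} and \eqref{dual}, $d^\star>0$ exactly when the hypercontractive inequality has a non-constant extremizer. The following lemma, proved in Appendix~\ref{app:psi}, describes $\psi$ beyond $d^\star$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item There is $N\ge1$ such that $\psi^{**}(d)\ge c\,(|d-d^\star|^+)^N$ for all $d$.
\item If $d^\star=0$, there are $\kappa>0$ and a rational $m\ge2$ such that
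\be\label{kappa}
(1+\delta)\psi(d)=(1+o(1))\,\kappa d^m\qquad\text{as }d\to0.
\ee
The same expansion holds for $\psi^{**}$, and $\psi^{**}(d)\ge cd^m$ for all $d$.
\item If $d^\star=0$, then $\delta=\rho_m$, and $\E[f(X)^3]+\E[g(Y)^3]=0$ for all $f,g$ with zero mean, unit variance and $\E[fg]=\rho_m$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $P_{XY}$ be a finite source that is neither independent nor decomposable, and let $\delta=\Delta_{\rm hyp}(X;Y)$.
\begin{enumerate}
\item If $d^\star>0$, then
\[
\Delta(X^n;Y^n)=\delta-\frac\delta{d^\star}\,\frac{\log n}n+O\Big(\frac1n\Big).
\]
\item If $d^\star=0$, then, with $\kappa$ and $m$ as in \eqref{kappa},
\[
\Delta(X^n;Y^n)=\delta-(1+o(1))\,(m\kappa)^{1/m}\Big(\frac{\delta\log n}n\Big)^{1-1/m}.
\]
\end{enumerate}
\end{theorem}

Part 3 of Lemma~\ref{lem:psi} gives a simple sufficient condition for the first case: a pair of maximally correlated functions whose third moments do not cancel. Since $\Delta_n$ is non-decreasing, the theorem also shows that these sources, in contrast to Gaussians, never attain the limit at a finite blocklength.

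In the proof we write $\Gamma_n=\delta-\Delta_n$.

\subsection{Proof of the Upper Bound on the Gap}

By \eqref{kosut}, every rectangle satisfies $(1+\Delta_n)T\ge s+t-\log9$. Since $s+t=p(T-\Theta)$, this reads
\be\label{gapup}
\Gamma_nT\le p\Theta+\log9.
\ee
If $d^\star>0$, apply Prop.~\ref{prop:ach} to a distribution $r$ with $\Phi(r)=0$ and $D(r\|P)=d^\star$. Then \eqref{gapup} gives
\[
\Gamma_n\le\frac{\delta\log n+C}{nd^\star-C\sqrt n}=\frac\delta{d^\star}\,\frac{\log n}n+O\Big(\frac1n\Big).
\]
If $d^\star=0$, let
\[
d_n=\Big(\frac{\delta\log n}{m\kappa n}\Big)^{1/m},
\]
and let $r$ attain $\psi(d_n)$. For large $n$, $r$ is close to $P$, so Prop.~\ref{prop:ach} applies. We have $n\Phi(r)=O(\log n)$ and $\log(nd_n)=(1-1/m+o(1))\log n$. Hence
\be\label{gapup2}
\Gamma_n\le(1+o(1))\Big[\kappa d_n^{m-1}+\frac{\delta(1-1/m)\log n}{nd_n}\Big]=(1+o(1))\,m\kappa d_n^{m-1},
\ee
which is the claimed expression.

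\subsection{Proof of the Lower Bound on the Gap}

Choose $Q_X=P_X^n$ and $Q_Y=P_Y^n$ in \eqref{def}. Since $\Delta_n>0$, there is a rectangle with $T>0$ and $\Delta_n\le(s+t)/T-1$. Equivalently,
\be\label{gaplow}
\Gamma_n\ge p\Theta/T.
\ee
Fix such a rectangle for each $n$.

We first show that $T\to\infty$. Let $a=e^{-s}$ and $b=e^{-t}$, and assume by symmetry that $b\le a$. Then $a\ge e^{-T}$ and $1-b\ge(1-e^{-T})/2$. By the definition of maximal correlation,
\[
P^n(A\times B^c)\ge a(1-b)-\rho_m\sqrt{a(1-a)b(1-b)}\ge(1-\rho_m)\,a(1-b).
\]
Let $\phi(y^n)=\mathbb P(X^n\in A|Y^n=y^n)$. Hypercontractivity of $P^n$, followed by Jensen's inequality on $B$ and on $B^c$, gives
\[
a^{p'/p}\ge\E[\phi^{p'}]\ge e^{-p'\Theta}a^{p'/p}+(1-b)\big((1-\rho_m)a\big)^{p'}.
\]
Since $\rho_m\le\delta<1$, it follows that
\[
p'\Theta\ge1-e^{-p'\Theta}\ge(1-\rho_m)^{p'}a(1-b)\ge c\,e^{-T}(1-e^{-T}).
\]
Thus $\Theta/T$ is bounded away from zero on each bounded range of $T$. Because $\Gamma_n\to0$, \eqref{gaplow} forces $T\to\infty$.

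Suppose that $d^\star>0$. We know that $\Gamma_n=O(\log n/n)$ and $T\le nd_{\max}$, so \eqref{gaplow} gives $\Theta=O(\log n)$. By \eqref{deficit} and Lemma~\ref{lem:psi},
\[
T\le T_n:=nd^\star+Cn\Big(\frac{\log n}n\Big)^{1/N}.
\]
The function $(\delta\log T-C)/T$ is decreasing for large $T$. So \eqref{gaplow} and \eqref{logT} give
\[
\Gamma_n\ge\frac{\delta\log T-C}T\ge\frac{\delta\log T_n-C}{T_n}=\frac\delta{d^\star}\,\frac{\log n}n-O\Big(\frac1n\Big).
\]

Suppose that $d^\star=0$. By \eqref{deficit}, Lemma~\ref{lem:psi}, \eqref{gaplow} and \eqref{gapup2},
\[
c\,(T/n)^{m-1}\le\Theta/T\le Cd_n^{m-1}.
\]
Hence $T=O(nd_n)$ and $\Theta=O(nd_n^m)=O(\log n)$. On the other hand, $\Theta\ge1$ for large $n$ by \eqref{logT}, so $T\ge cd_n^{1-m}$. The two bounds on $T$ give $\log T=(1-1/m+o(1))\log n$. In particular $\Theta\le T^{1/8}$ for large $n$, and Prop.~\ref{prop:converse} applies. With $d=T/n\to0$, we obtain
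\[
\Gamma_n\ge(1-o(1))\Big[\frac{\delta(1-1/m)\log n}{nd}+\kappa d^{m-1}\Big].
\]
The bracket is minimized at $d=d_n$, where it equals $m\kappa d_n^{m-1}$. This completes the proof of Thm.~\ref{thm:main}.

\section{Example Sources}\label{sec:ex}

\subsection{Biased Binary Source}

Let $X,Y\in\{0,1\}$, with $P_{01}=P_{10}>0$, $P_{00}>P_{11}$ and $P_{00}P_{11}>P_{01}^2$. Write $\pi_i=P_X(i)$. We show that
\be\label{biased}
1+\delta=\frac{2\log(\pi_0/\pi_1)}{\log(P_{00}/P_{11})},\qquad d^\star=(P_{00}-P_{11})\log\frac{P_{00}}{P_{11}}.
\ee
The value of $\delta$ is a form of the known biased two-point inequality \cite{Ole}. We give an argument because $d^\star$ requires knowing all the extremizers.

Let $p$ be the claimed value of $1+\delta$. The assumptions imply $\pi_0/\pi_1<P_{00}/P_{11}<(\pi_0/\pi_1)^2$, so $1<p<2$. The matrix $(P_{xy})$ is positive definite. By Cauchy--Schwarz it is therefore enough to test $f=g$, and any extremizers $f,g$ are proportional. For $f=g=(1,z)$, let
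\[
\phi(z)=\log(P_{00}+2P_{01}z+P_{11}z^2)-\frac2p\log(\pi_0+\pi_1z^p).
\]
The derivative $\phi'$ is a positive multiple of
\[
\pi_0P_{01}-\pi_1P_{00}z^{p-1}+\pi_0P_{11}z-\pi_1P_{01}z^p.
\]
By Descartes' rule of signs, this has at most three positive zeros, counted with multiplicity. Let $z^\star=P_{00}/P_{11}$, so that $(z^\star)^p=(\pi_0/\pi_1)^2$. Substitution shows that $\phi$ and $\phi'$ both vanish at $1$ and at $z^\star$. Rolle's theorem places the third zero of $\phi'$ between them. Since $\phi'>0$ near $0$, we conclude that $\phi\le0$, with equality only at $1$ and $z^\star$.

Thus the only zero of $\Phi$ other than $P$ is the distribution obtained by exchanging $P_{00}$ and $P_{11}$. This proves \eqref{biased}, and the first case of Thm.~\ref{thm:main} applies. For instance, if $P_{00}=4/7$ and the other three entries are $1/7$, then
\[
\Delta(X^n;Y^n)=\Big(1-\frac{7\log_2n}{6n}\Big)\log_2\frac54+O\Big(\frac1n\Big).
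\]

\subsection{Doubly Symmetric Binary Source}

Let $X,Y$ be uniform on $\{\pm1\}$ with $\E[XY]=\rho\in(0,1)$. Then $\delta=\rho$ \cite[Example~2]{Kosut}, so $p=1+\rho$. For $f=1+\alpha x$ and $g=1+\beta y$ with $|\alpha|,|\beta|\le1$,
\[
\E[fg]\le\sqrt{(1+\rho\alpha^2)(1+\rho\beta^2)},\qquad
\|f\|_p^p=\sum_{j\ge0}\binom p{2j}\alpha^{2j}\ge1+\frac{p\rho\alpha^2}2\ge(1+\rho\alpha^2)^{p/2}.
\]
The last inequality is strict unless $\alpha=0$, so $d^\star=0$.

Near $P$, parametrize $r$ by $\alpha=\E_r[X+Y]/2$, by $\beta=\E_r[X-Y]/2$, and by the coefficient $\theta$ of $xy$ in $\log(r/P)$. Both $\Phi$ and $D(\cdot\|P)$ are even in $\beta$, and for fixed marginals both are minimized at $\theta=0$. Their Hessians in $(\beta,\theta)$ at $P$ are positive definite; for $\Phi$, see \eqref{hess}. So each function equals its value at $(\alpha,0,0)$ plus a non-negative term of order $\beta^2+\theta^2$.

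At $\beta=\theta=0$, $r$ is an exponential tilt of $P$ by $X+Y$. This variable has second cumulant $2p$ and fourth cumulant $8p-12p^2$. Therefore
\[
D(r\|P)=\frac{\alpha^2}p+\frac{3p-2}{6p^3}\alpha^4+O(\alpha^6),\qquad
D(r_X\|P_X)=D(r_Y\|P_Y)=\frac{\alpha^2}2+\frac{\alpha^4}{12}+O(\alpha^6).
\]
Hence $p\Phi(r)=\rho(1-\rho)\alpha^4/(6p^2)+O(\alpha^6)$. A minimizer at level $d$ must then have $\beta^2+\theta^2=O(d^2)$ and $\alpha^2=pd+O(d^2)$. This gives $m=2$ and $\kappa=\rho(1-\rho)/6$, and Thm.~\ref{thm:main} becomes
\[
\Delta(X^n;Y^n)=\rho-(1+o(1))\,\rho\sqrt{\frac{(1-\rho)\log n}{3n}}.
\]
Comparing the two examples, an arbitrarily small common bias changes the order of the gap from $\sqrt{\log n/n}$ to $\log n/n$.

\section{Conclusion}\label{sec:concl}

We have found the leading term of the gap between the wringing dependence of $n$ copies and its limit, for every finite source for which that gap is non-zero. The logarithm in the gap has one cause for all sources: on small sets, indicators miss the hypercontractive bound by a power of the logarithm of their probability.

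Several questions remain. The constant in Thm.~\ref{thm:sse} depends on the source and comes partly from compactness, so we have not identified the $O(1/n)$ term in \eqref{law1}. We do not know which values of $m$ other than $2$ occur. The Gaussian source shows that Thm.~\ref{thm:main} does not extend to all infinite alphabets, but Thm.~\ref{thm:sse} may hold for them under a suitable moment condition.

\appendices

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

(1) Let $w(y)=\E[u(X)^{1/p}|Y=y]$ and $u^\sharp=w^{q'}/\E[w^{q'}]$. Hypercontractivity gives $\|w\|_{q'}\le1$, so $Z(u,v)\le\E[(u^\sharp)^{1/q'}v^{1/q}]$. For $\theta\le1/2$ and $\alpha,\beta\ge0$, the weighted AM--GM inequality gives $2\theta\sqrt{\alpha\beta}+(1-2\theta)\beta\ge\alpha^\theta\beta^{1-\theta}$. This is equivalent to
\[
\theta\alpha+(1-\theta)\beta-\alpha^\theta\beta^{1-\theta}\ge\theta(\sqrt\alpha-\sqrt\beta)^2.
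\]
Taking $\theta=\min\{1/q,1/q'\}$, we get $1-Z(u,v)\ge\theta\,\E[(\sqrt v-\sqrt{u^\sharp})^2]$. Densities are uniformly bounded, so the right side is at least $c\|v-u^\sharp\|^2$. The map $v\mapsto v^\sharp$ is defined and treated symmetrically.

(2) If $Z(u,v)=1$, then $v=u^\sharp$ and $u=v^\sharp$. So for $(x,y)\in\calS$, we have $u(x)>0$ if and only if $v(y)>0$. By connectivity, $u$ and $v$ are positive everywhere. The set $\{Z=1\}$ is compact and contains $(1,1)$, which gives $c_0$.

(3) Consider the linear map $w\mapsto(w-w_X\nu_{Y|X},\ w-w_Y\nu_{X|Y})$ on signed measures. If $w$ is in its kernel, then $w_X(x)/\nu_X(x)=w_Y(y)/\nu_Y(y)$ on $\calS$. By connectivity this ratio is constant, so $w$ is a multiple of $\nu$. The map is therefore injective on signed measures of mass zero. By compactness, its inverse is bounded uniformly over $\{\nu:\nu\ge c_1\text{ on }\calS\}$. Taking $w=r-\nu$ gives
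\[
\|r-\nu\|\le C\big(\|r-r_X\nu_{Y|X}\|+\|r-r_Y\nu_{X|Y}\|\big),
\]
and Pinsker's inequality finishes the proof.

\section{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}

For $\tau\in[0,1]$, let $\pi^\tau$ be the product of the distributions $\pi_k^\tau=(1-\tau)\pi_k+\tau\tilde\pi_k$. Let $L(\tau)=-\log\E_{\pi^\tau}[FG]$, which is finite and continuous. It suffices to show that $L'\le C\epsilon(1+L)$ on $(0,1)$. Fix such a $\tau$ and let $M=e^{L(\tau)}FG\,\pi^\tau$. Then $D(M\|\pi^\tau)\le L(\tau)$.

As in \cite{Raz,Holenstein}, toss an independent fair coin for each coordinate $j$. Let $\Omega_j$ consist of the coin together with $X_j$ on heads and $Y_j$ on tails. Let $\Omega_{-k}=(\Omega_j)_{j\ne k}$, and let $M_k$ be the conditional distribution of $(X_k,Y_k)$ given $\Omega_{-k}$ under $M$. Under $\pi^\tau$, the coordinates are independent given $\Omega$. So the chain rule and the superadditivity of divergence from a product give
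\[
L(\tau)\ge\sum_k\E_M\big[D(M_{X_kY_k|\Omega}\|\pi^\tau_{X_kY_k|\Omega_k})\big]
=\frac12\sum_k\E_M\big[D(M_k\|M_{k,X}\pi^\tau_{k,Y|X})+D(M_k\|M_{k,Y}\pi^\tau_{k,X|Y})\big].
\]
By Lemma~\ref{lem:single},
\be\label{raz}
\sum_k\E_M\|M_k-\pi_k^\tau\|^2\le CL(\tau).
\ee

Given $\Omega_{-k}$, the unrevealed letters of $X^n$ and of $Y^n$ outside coordinate $k$ lie in disjoint sets of coordinates. Under $\pi^\tau$ they are independent of each other and of $(X_k,Y_k)$. Averaging $F$ and $G$ over them shows that
\[
M_k(x,y)=\pi_k^\tau(x,y)\,\alpha(x)\beta(y),
\]
for non-negative functions $\alpha,\beta$ that depend on $k$ and $\Omega_{-k}$. Also, $\tilde\pi_k-\pi_k$ vanishes wherever $\pi_k^\tau$ does. Differentiating the product measure therefore gives
\be\label{deriv}
-L'(\tau)=\sum_k\E_M[U_k],\qquad U_k=\sum_{x,y}(\tilde\pi_k-\pi_k)(x,y)\,\alpha(x)\beta(y).
\ee
Let $w(x,y)=\alpha(x)\beta(y)-1$ and $w_k=\max_{\calS}|w|$. Note that $w_k\le\|M_k-\pi_k^\tau\|/c_1$. We claim that
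\be\label{Uk}
U_k\ge-C(\eta_kw_k+\epsilon w_k^2).
\ee

Suppose first that $w_k>1/2$. The terms of $U_k$ outside $\calS$ are non-negative, because $\pi_k$ vanishes there. On $\calS$ we have $\alpha\beta\le1/c_1$. Hence $U_k\ge-\epsilon/c_1$, which implies \eqref{Uk}.

Suppose instead that $w_k\le1/2$. Any $x$ and $y$ are joined by a path in $\calS$, and $\alpha(x)\beta(y)$ is the alternating product of the values of $1+w$ and their reciprocals along this path. So $|w|\le Cw_k$ on all of $\X\times\Y$. Fix $(x_0,y_0)\in\calS$. Since $1+w$ has rank one,
\[
1+w(x,y)=\frac{(1+w(x,y_0))(1+w(x_0,y))}{1+w(x_0,y_0)}=1-w(x_0,y_0)+w(x,y_0)+w(x_0,y)+O(w_k^2).
\]
The constants contribute nothing to $U_k$. The two functions of one variable contribute $O(\eta_kw_k)$, and the remainder contributes $O(\epsilon w_k^2)$. This proves \eqref{Uk}.

Combining \eqref{raz}, \eqref{deriv} and \eqref{Uk} with Cauchy--Schwarz gives $L'\le C\epsilon(\sqrt L+L)\le C\epsilon(1+L)$, as required.

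\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

We use two facts from real analytic geometry.
\begin{itemize}
\item If $\phi_1,\phi_2$ are continuous subanalytic functions on a compact subanalytic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_1|\ge c|\phi_2|^N$ for some $c>0$ and $N\ge1$. This is the \L{}ojasiewicz inequality \cite[Thm.~6.4]{BM}.
\item A positive function on an interval $(0,d_0)$ that is definable from polynomials and restricted analytic functions is asymptotic at $0$ to a positive multiple of a rational power \cite{vdD}.
\end{itemize}
Both $\Phi$ and $D(\cdot\|P)$ are analytic in the relative interior of the simplex over $\calS$.

(1) By \eqref{PhiZ} and Lemma~\ref{lem:single}, the zero set of $\Phi$ is a compact subset of this interior. On a compact polytope in the interior that is a neighborhood of the zero set, apply the first fact to $\Phi$ and $|D(\cdot\|P)-d^\star|^+$. Outside the polytope, $\Phi\ge c$. Hence $\psi(d)\ge c(|d-d^\star|^+)^N$. The right side is convex, so it also bounds $\psi^{**}$.

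(2) Let $d^\star=0$. For small $d$, the minimization defining $\psi(d)$ takes place in a small neighborhood of $P$. So the second fact gives \eqref{kappa} with $\kappa>0$ and $m$ rational.

By tightness and compactness, $\Phi(r)/D(r\|P)\to0$ along some sequence $r\to P$. The Hessian of $\Phi$ at $P$ is therefore singular. Along a direction in its kernel, the cubic term must also vanish, because $\Phi\ge0$. Hence $\psi(d)=O(d^2)$, which means $m\ge2$.

Away from $0$, $\psi$ is bounded below by compactness. So $\psi(d)\ge cd^m$ for all $d$, and by convexity the same holds for $\psi^{**}$. Finally, given $\eta>0$, take the function $(1-\eta)\kappa d^m$ on $[0,d_1]$ and continue it by its tangent line. If $d_1$ is small enough, this is a convex minorant of $(1+\delta)\psi$. So \eqref{kappa} holds for $\psi^{**}$ as well.

(3) For a function $\phi$ on $\calS$ with zero mean,
\be\label{hess}
\Phi\big(P(1+\epsilon\phi)\big)=\frac{\epsilon^2}2\Big(\E[\phi^2]-\frac{\E[\E[\phi|X]^2]+\E[\E[\phi|Y]^2]}{1+\delta}\Big)+O(\epsilon^3).
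\ee
On functions with zero mean, the sum of the two conditional expectation operators has largest eigenvalue $1+\rho_m$, with eigenfunction $f+g$. Since the Hessian is singular and non-negative, $\delta=\rho_m$. Take $\phi=f+g$, and use $\E[g|X]=\rho_mf$ and $\E[f|Y]=\rho_mg$. The coefficient of $\epsilon^3$ in \eqref{hess} is then
\[
-\frac16\big[(1+3\rho_m)-(1+\rho_m)^2\big]\big(\E[f^3]+\E[g^3]\big)=-\frac{\rho_m(1-\rho_m)}6\big(\E[f^3]+\E[g^3]\big).
\]
It must vanish, and $0<\rho_m<1$, so the claim follows.

\end{document}
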